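\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[UKenglish]{babel}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
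\newcommand{\e}{\varepsilon}

\title[Phase transitions in hyperplane arrangements]{Phase Transitions in Hyperplane Arrangements: Regions versus faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probability that a random subspace meets a convex cone nontrivially has a sharp threshold at the statistical dimension of the cone. This article determines when a uniformly random $j$-dimensional face of an arbitrary arrangement of linear hyperplanes in $\R^d$ behaves in the same way. As $j\to\infty$, the transition has width $o(j)$ for all arrangements if and only if $j/d\to1$, and its location can then be read off from the characteristic polynomial. For regions we obtain a variance bound with the optimal constant. For $d\geq 7j$, in contrast, the limit laws of the rescaled statistical dimension of a random $j$-face of an essential arrangement are exactly the probability measures on $[0,1/2]$. For fixed $j$ and unrestricted $d$, we show that the mean intrinsic volumes of the $j$-faces of essential arrangements form a dense subset of an explicit simplex. In particular, the absolute values of the coefficients of the $j$th-level characteristic polynomial are unimodal for every arrangement if and only if $j\leq5$.
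\end{abstract}

\maketitle

\section{Introduction}

Conic intrinsic volumes are useful in high dimensions because they concentrate. For a convex cone $C\subseteq\R^d$ they form a probability distribution whose mass lies within $O(\sqrt d)$ of its mean, the statistical dimension $\delta(C)$. A random subspace of codimension $m$ therefore tends to meet $C$ if $m$ is somewhat below $\delta(C)$, and to miss it if $m$ is somewhat above~\cite{ALMT,MT}. An older threshold, due to Cover~\cite{Cov}, concerns a whole family of cones: it describes how many regions of a generic hyperplane arrangement are met by a generic subspace. Thresholds of this second kind have been worked out for arrangements that admit explicit formulas, notably generic and reflection arrangements~\cite{KVZ,HS,GKT}.

The two subjects are linked by a theorem of Klivans and Swartz~\cite{KS}, which identifies the summed intrinsic volumes of the regions of any arrangement with the coefficients of its characteristic polynomial $\chi_\A$, up to sign. Amelunxen and Lotz~\cite{AL} extended this to faces of every dimension $j$, and computed the mean statistical dimension of a random $j$-face for two families of reflection arrangements. A mean need not locate a threshold, however. Each face has its own phase transition, and the question is whether the transitions of different faces take place together.

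We show that, as $j\to\infty$, they do so for all arrangements if and only if $j/d\to1$ (Theorem~\ref{thm:dichotomy}). On the positive side, a uniformly random $j$-face $F$ of any arrangement $\A$ of linear hyperplanes in $\R^d$ satisfies
\[
 \Prob\{|\delta(F)-\delta(\A)|\geq\lambda\}\leq 2\exp\Big(2(d-j)-\frac{\lambda^2}{d}\Big),
 \qquad \delta(\A):=-\frac{\chi_\A'(-1)}{\chi_\A(-1)} .
\]
No genericity, symmetry or bound on the number of hyperplanes is assumed. The number $\delta(\A)$ is combinatorial, so the same estimate holds after any invertible linear map, however badly conditioned. On the negative side, when $d\geq7j$, \emph{every} probability measure on $[0,1/2]$ is a limit law of $\delta(F)/j$ for essential arrangements, and no other limit occurs. For fixed $j$ and unrestricted $d$ we also determine the range of the Amelunxen--Lotz formula. The generating polynomials of the mean intrinsic volumes of the $j$-faces of essential arrangements form a dense subset of the simplex with vertices $((1+t)/2)^i$, $1\leq i\leq j$. Our examples without a sharp transition are essential when $j/d$ stays below a constant smaller than $1/2$. For larger ratios they have a lineality space, and the essential case remains open there.

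The closest earlier results concern log-concavity. The intrinsic volumes of a single cone are log-concave~\cite{FMW}, and so are the absolute values of the coefficients of $\chi_\A$~\cite{Huh,AHK}. Dong, Liu and Mao~\cite{DLM} recently proved that the latter are ultra log-concave. By a standard argument, their theorem already gives concentration for $j=d$, with twice the optimal variance bound. We give a short independent proof of the optimal bound, but the main contribution of this article is the case $j<d$, where even unimodality fails. Our constructions reweight the flats of an arrangement by attaching many hyperplanes. They are related in spirit to the counterexamples to the conjectures of Mason and Rota on numbers of flats~\cite{Lar,DLLW}, and to the encoding of graph problems in broken circuit complexes in~\cite{ALO}.

Section~\ref{sec:prelim} collects the facts that we use about cones and arrangements. Section~\ref{sec:regions} treats regions by applying deletion and restriction to a quadratic form. Section~\ref{sec:codim} passes to faces of small codimension with the help of an inequality of Hinman~\cite{Hin}. Section~\ref{sec:univ} contains the universality results. In Section~\ref{sec:dich} we derive the dichotomy and give applications to linear classification, unimodality and approximate counting.

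\subsection{Notation and conventions}
Arrangements are finite sets of linear hyperplanes, and cones are polyhedral. Vectors are set in boldface, and $1_S$ is the indicator function of a set $S$. Whenever we choose a random $j$-face, we assume that one exists. The Wasserstein distance $d_W(X,Y)$ is the infimum of $\E|X-Y|$ over all couplings of the random variables $X$ and $Y$.

\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{AL} for conic intrinsic volumes, and to~\cite[Ch.~3]{EC} for M\"obius functions and arrangements.

\subsection{Intrinsic volumes}
For a cone $C\subseteq\R^d$, the intrinsic volume $v_i(C)$ is the probability that the point of $C$ nearest to a standard Gaussian vector lies in the relative interior of an $i$-dimensional face. It does not depend on the ambient space. We write $V_C$ for a random variable with $\Prob\{V_C=i\}=v_i(C)$, so that $\delta(C)=\E V_C$. If $C$ is not a subspace and $L$ is a uniformly random subspace of codimension $m$, then the Crofton formula~\cite[Cor.~5.2]{AL} reads
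\begin{equation}\label{eq:crofton}
 \Prob\{C\cap L\neq\{\bm0\}\}=2\sum_{i\geq1\text{ odd}}v_{m+i}(C).
\end{equation}

\subsection{Hyperplane arrangements}
Let $\A$ be an arrangement in a real vector space $E$ of dimension $d$. Its \emph{flats} are the intersections of subfamilies of $\A$, including $E$. They form a lattice $\mL(\A)$ under reverse inclusion, and $\mL_j(\A)$ is the set of flats of dimension $j$. For flats $L\supseteq M$, the M\"obius function $\mu(L,M)$ has sign $(-1)^{\dim L-\dim M}$. The \emph{rank} $\rho$ of $\A$ is the codimension of the smallest flat, and $\A$ is \emph{essential} if $\rho=d$. The restriction to a subspace $L$ is the arrangement $\A^L=\{H\cap L : H\in\A,\ L\not\subseteq H\}$ in $L$. The characteristic, Poincar\'e and $j$th-level characteristic polynomials are
\begin{gather*}
 \chi_\A(t)=\sum_{L\in\mL(\A)}\mu(E,L)\,t^{\dim L},\qquad
 \pi_\A(t)=\sum_{L\in\mL(\A)}|\mu(E,L)|\,t^{\codim L},\\
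 \chi_{\A,j}(t)=\sum_{L\in\mL_j(\A)}\chi_{\A^L}(t)=\sum_{i=0}^j a_{ji}t^i .
\end{gather*}
Let $U(\A)$ be the complement of the union of the hyperplanes. The closures of its components are the \emph{regions}, and their number is $r(\A)=|\chi_\A(-1)|$, see~\cite{Zas}. The \emph{$j$-faces} of $\A$ are the regions of the arrangements $\A^L$ with $L\in\mL_j(\A)$. They form a set $\mR_j(\A)$ of cardinality $r_j(\A)=|\chi_{\A,j}(-1)|$.

The indicator functions of the subspaces of $E$ are linearly independent, because a real vector space is not a finite union of proper subspaces. Their span $\mC(E)$ is closed under multiplication. M\"obius inversion gives
\begin{equation}\label{eq:indicator}
 1_{U(\A)}=\sum_{L\in\mL(\A)}\mu(E,L)\,1_L .
\end{equation}
For $H\in\A$ and $\A'=\A\setminus\{H\}$ we have the deletion--restriction identities
\begin{equation}\label{eq:delres}
 1_{U(\A)}=1_{U(\A')}-1_{U(\A^H)},\qquad \pi_\A(t)=\pi_{\A'}(t)+t\,\pi_{\A^H}(t).
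\end{equation}
The following well-known fact is a case of the nonnegativity of the coefficients of the Tutte polynomial.

\begin{lemma}\label{lem:hvector}
If $\A$ has rank $\rho\geq1$, then $(-1)^d\chi_\A(-t)=t^{d-\rho}\sum_{i=1}^\rho h_i(1+t)^i$ with all $h_i\geq0$.
\end{lemma}

\begin{proof}
After dividing by the smallest flat we may assume that $\rho=d$. If $|\A|=d$, the polynomial is $(1+t)^d$. Otherwise $d\geq2$, and some deletion $\A'=\A\setminus\{H\}$ is still essential. The polynomial of $\A$ is the sum of those of $\A'$ and $\A^H$, and induction on $|\A|$ applies.
\end{proof}

\subsection{Random faces and transition curves}
Let $\A$ be an arrangement in $\R^d$ and let $F\in\mR_j(\A)$ be uniformly random. Let $V_{\A,j}$ be a random variable whose conditional law given $F$ is that of $V_F$. The generalized Klivans--Swartz formula~\cite[Thm.~6.1]{AL} says that
\begin{equation}\label{eq:KS}
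 \Prob\{V_{\A,j}=i\}=\E[v_i(F)]=\frac{|a_{ji}|}{r_j(\A)} .
\end{equation}
We abbreviate $V_\A=V_{\A,d}$. Its mean is the number $\delta(\A)$ from the introduction. Since $\delta(F)=\E[V_{\A,j}\,|\,F]$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \E f(\delta(F))\leq\E f(V_{\A,j})\qquad\text{for every convex function } f.
\end{equation}

The \emph{transition curve} of the $j$-faces is
\[
 \Phi_{\A,j}(m)=\Prob\{F\cap L\neq\{\bm0\}\},\qquad m=0,\dots,d,
\]
where $L$ is a uniformly random subspace of codimension $m$, independent of $F$. It is in fact the exact proportion of $j$-faces met nontrivially by almost every $L$. Indeed, for $m<j$ and generic $L$, the number of such faces inside a flat $M\in\mL_j(\A)$ is $r(\A^{M\cap L})$, and the lattice of $\A^{M\cap L}$ does not depend on $L$; compare~\cite[Lemma~5.3 and Remark~6.3]{AL}. Moreover,
\begin{equation}\label{eq:sandwich}
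 \Prob\{V_{\A,j}>m\}\leq\Phi_{\A,j}(m)\leq\Prob\{V_{\A,j}\geq m\}.
\end{equation}
This is clear if $j=d-\rho$, when the only $j$-face is a subspace. Otherwise no $j$-face is a subspace, and Lemma~\ref{lem:hvector} shows that $V_{\A,j}$ is distributed as $W+\xi$, where $W$ is integer valued and $\xi$ is an independent fair $\{0,1\}$-variable. Then~\eqref{eq:crofton} gives $\Phi_{\A,j}(m)=\Prob\{W\geq m\}$, which implies~\eqref{eq:sandwich}.

\begin{example}[Generic arrangements]\label{ex:generic}
Let $\G_{h,N}$ be an arrangement in $\R^h$ given by $h+N$ normal vectors, any $h$ of which are linearly independent. By~\cite[Lemma~6.4]{AL} and Pascal's rule,
\[
 (-1)^h\chi_{\G_{h,N}}(-t)=(1+t)\sum_{i=0}^{h-1}u_it^i,\qquad u_i=\binom{h+N-1}{h-1-i}.
\]
This also holds for $h=1$, when the hyperplanes coincide. So here $\Prob\{W=i\}$ is proportional to $u_i$. Multiplying the relation $(N+i+1)u_{i+1}=(h-1-i)u_i$ by $i+1$ and summing over $i$, we find
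\[
 2\E[W^2]+(N-h+2)\E W=h-1 .
\]
For $N\geq h$ it follows that
\begin{equation}\label{eq:W}
 0\leq\E W\leq\min\Big\{\sqrt{h/2},\ \frac{h}{N-h+2}\Big\}.
\end{equation}
\end{example}

\section{Concentration for regions}\label{sec:regions}

The variance of $V_\A$ is the sum of the mean variance within a region and the variance of the statistical dimension across regions. Convexity controls the first term, through the bound $\Var V_C\leq2\delta(C)$ of McCoy and Tropp~\cite[Thm.~4.5]{MT}. The following theorem controls the sum.

\begin{theorem}\label{thm:regions}
Let $\A$ be a nonempty arrangement in $\R^d$, let $R$ be a uniformly random region, and put $\kappa=d-\delta(\A)$. Then both $Y=V_\A$ and $Y=\delta(R)$ satisfy
\[
 \Var Y\leq\frac\kappa2,\qquad
 \E\big[e^{\theta(Y-\delta(\A))}\big]\leq\cosh(\theta/2)^{2\kappa}\leq e^{\kappa\theta^2/4}\quad(\theta\in\R).
\]
In particular, for $\lambda\geq0$, each of the events $Y\geq\delta(\A)+\lambda$ and $Y\leq\delta(\A)-\lambda$ has probability at most $e^{-\lambda^2/\kappa}$.
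\end{theorem}

Deletion and restriction express the law of $V_\A$ as a mixture of two laws of the same kind. A direct induction on the variance fails because these two laws have different means. We therefore allow a correction term, namely a linear combination of indicator functions of hyperplanes. Adding a multiple of $1_H$ changes nothing off $H$, and it can be used to make the two means agree.

Fix $t>0$. For $p=0,1,2$ define linear functionals on $\mC(E)$ by
\[
 I_p(1_L)=(\codim L)^p\,(-t)^{\codim L},
\]
with $0^0=1$. For an arrangement $\A$ in $E$ with complement $U$, and for $f\in\mC(E)$, put
\begin{align*}
 Z_\A&=I_0(1_U)=\pi_\A(t)>0,\\
 M_\A(f)&=I_1(1_U)+I_0(f1_U),\\
 Q_\A(f)&=I_2(1_U)+2I_1(f1_U)+I_0(f^21_U),\\
 S_\A(f)&=Q_\A(f)-M_\A(f)^2/Z_\A .
\end{align*}
These quantities depend only on the values of $f$ on $U$. For a constant $c$ we have $M_\A(f+c)=M_\A(f)+cZ_\A$ and $Q_\A(f+c)=Q_\A(f)+2cM_\A(f)+c^2Z_\A$. Hence $S_\A(f+c)=S_\A(f)$.

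\begin{lemma}\label{lem:form}
Let $\A\subseteq\B$ be arrangements in $E$, and let $f$ be a linear combination of $1$ and the functions $1_H$, $H\in\B$. Then, with $\mu$ the M\"obius function of $\mL(\A)$,
\[
 S_\A(f)\leq\frac{t}{1+t}\,T(\A,\B),\qquad
 T(\A,\B):=\sum_{L\in\mL(\A)}|\mu(E,L)|\,t^{\codim L}\,|\B^L| .
\]
\end{lemma}

\begin{proof}
We use induction on $|\A|$, for all $E$ and $\B$ at once. Let $\A$ be empty. We may assume that $f=\sum_{H\in\B}u_H1_H$. Distinct hyperplanes meet in codimension two, so
\[
 M_\A(f)=-t\sum_Hu_H,\qquad Q_\A(f)=-2t\sum_Hu_H-t\sum_Hu_H^2+t^2\sum_{H\neq H'}u_Hu_{H'} .
\]
Therefore $S_\A(f)=\sum_H\big(-2tu_H-t(1+t)u_H^2\big)$. Each summand is at most $t/(1+t)$, as required.

Now let $H\in\A$ and $\A'=\A\setminus\{H\}$. The codimension of a subspace of $H$ is larger by one in $E$ than in $H$. Thus~\eqref{eq:delres} gives
\begin{equation}\label{eq:MQ}
\begin{split}
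 M_\A(f)&=M_{\A'}(f)+t\,M_{\A^H}(f|_H+1),\\
 Q_\A(f)&=Q_{\A'}(f)+t\,Q_{\A^H}(f|_H+1),
\end{split}
\end{equation}
where the last terms are computed in the space $H$. By~\eqref{eq:indicator}, $T(\A,\B)$ is the value at $1_{U(\A)}$ of the functional $1_L\mapsto(-t)^{\codim L}|\B^L|$. Since $\B^L=(\B^H)^L$ for $L\subseteq H$, we get in the same way
\begin{equation}\label{eq:T}
 T(\A,\B)=T(\A',\B)+t\,T(\A^H,\B^H).
\end{equation}

First add a constant to $f$ so that $M_\A(f)=0$. Then add a multiple of $1_H$ so that $M_{\A^H}(f|_H+1)=0$, which is possible because $Z_{\A^H}>0$. The second step does not change $f$ on $U(\A)$. So $M_\A(f)$ is still zero, and neither step changes $S_\A(f)$. By~\eqref{eq:MQ} we now also have $M_{\A'}(f)=0$, and hence
\[
 S_\A(f)=S_{\A'}(f)+t\,S_{\A^H}(f|_H+1).
\]
The induction hypothesis applies to $\A'\subseteq\B$ with the function $f$, and to $\A^H\subseteq\B^H$ with the function $f|_H+1$. The claim follows from~\eqref{eq:T}.
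\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Write $L\gtrdot M$ if $L\supset M$ are flats with $\dim L=\dim M+1$. For a flat $M$ and a hyperplane $H\in\A$ containing it, Weisner's theorem~\cite[Cor.~3.9.3]{EC} gives
\[
 |\mu(E,M)|=\sum_{L\gtrdot M,\ L\not\subseteq H}|\mu(E,L)| .
\]
Sum this over $\codim M$ hyperplanes whose intersection is $M$. Every $L\gtrdot M$ is counted at least once, so $\sum_{L\gtrdot M}|\mu(E,L)|\leq\codim M\cdot|\mu(E,M)|$. As $|\A^L|$ is the number of flats $M$ with $L\gtrdot M$, we obtain
\[
 t\,T(\A,\A)=\sum_Mt^{\codim M}\sum_{L\gtrdot M}|\mu(E,L)|\leq t\,\pi_\A'(t).
\]
Put $\psi(\theta)=\log\pi_\A(e^\theta)$ and $t=e^\theta$. By~\eqref{eq:indicator} we have $S_\A(0)=\pi_\A(t)\psi''(\theta)$. Lemma~\ref{lem:form} with $\B=\A$ and $f=0$ therefore yields
\begin{equation}\label{eq:ode}
 \psi''(\theta)\leq\frac{\psi'(\theta)}{1+e^\theta}.
\end{equation}
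By~\eqref{eq:KS}, $\psi(\theta)-\psi(0)$ is the cumulant generating function of $d-V_\A$. So $\psi'(0)=\kappa$ and $\Var V_\A=\psi''(0)\leq\kappa/2$.

Inequality~\eqref{eq:ode} says that $(1+e^{-\theta})\psi'(\theta)$ is nonincreasing. Thus $\psi'(\theta)\leq2\kappa/(1+e^{-\theta})$ for $\theta\geq0$, and the reverse inequality holds for $\theta\leq0$. In both cases integration gives
\[
 \psi(\theta)-\psi(0)-\kappa\theta\leq2\kappa\log\cosh(\theta/2)\leq\kappa\theta^2/4 .
\]
This proves the moment bounds for $V_\A$, and~\eqref{eq:jensen} transfers them to $\delta(R)$. The tail bounds follow from Markov's inequality with $\theta=\pm2\lambda/\kappa$.
\end{proof}

\begin{remark}
For the coordinate hyperplanes, $V_\A$ is binomial and attains both the variance bound and the bound $\cosh(\theta/2)^{2\kappa}$. The constant $1/2$ is also optimal for $\delta(R)$. Take $\A=\G_{d,N}$ with $N=d-\lceil d^{2/3}\rceil$. In Example~\ref{ex:generic}, the variable $d-1-W$ is then binomial with parameters $d+N-1$ and $1/2$, conditioned on an event of probability $1-\exp(-\Omega(d^{1/3}))$. Hence $\delta(\A)=O(d^{2/3})$ and $\Var V_\A=(\frac12+o(1))d$. The bound of McCoy and Tropp gives
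\[
 \Var\delta(R)\geq\Var V_\A-2\delta(\A)=\big(\tfrac12-o(1)\big)\kappa .
\]
\end{remark}

\section{Faces of small codimension}\label{sec:codim}

Theorem~\ref{thm:regions} applies within each flat, but it does not compare different flats. We make this comparison by showing that the law of $V_{\A,j}$ has a bounded density with respect to that of $V_\A$.

\begin{theorem}\label{thm:codim}
Let $\A$ be an arrangement of rank $\rho\geq1$ in $\R^d$, let $F$ be a uniformly random $j$-face, and put $k=d-j$. Then both $Y=V_{\A,j}$ and $Y=\delta(F)$ satisfy
\[
 \E\big[e^{\theta(Y-\delta(\A))}\big]\leq e^{2k+\rho\theta^2/4},\qquad
 \Prob\{|Y-\delta(\A)|\geq\lambda\}\leq2e^{2k-\lambda^2/\rho}
\]
for all $\theta\in\R$ and $\lambda\geq0$.
\end{theorem}

We need an upper bound for the numerator in~\eqref{eq:KS} and a lower bound for the denominator. The first is a coefficientwise counterpart of the upper bounds for face numbers in~\cite{FST}.

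\begin{lemma}\label{lem:upper}
For $0\leq i\leq j\leq d$ we have $|a_{ji}|\leq\binom{d-i}{d-j}|a_{di}|$.
\end{lemma}

\begin{proof}
Put $\Psi_\A(s,t)=\sum_{L\in\mL(\A)}(st)^{\codim L}\pi_{\A^L}(t)$. The coefficient of $s^{d-j}t^{d-i}$ in $\Psi_\A$ is $|a_{ji}|$. So we must show that $\Psi_\A(s,t)\leq\pi_\A((1+s)t)$ coefficientwise. Both sides equal $1$ for the empty arrangement. By~\eqref{eq:delres} and induction it suffices to prove, for $H\in\A$ and $\A'=\A\setminus\{H\}$, that
\[
 \Psi_\A\leq\Psi_{\A'}+st\,\Psi_{\A^H}+t\,\Psi_{\A^H}.
\]
The flats of $\A$ contained in $H$ contribute $st\,\Psi_{\A^H}$. Any other flat $L$ is a flat of $\A'$. If $L\cap H\in(\A')^L$, then $\A^L=(\A')^L$. If not, then
\[
 \pi_{\A^L}(t)=\pi_{(\A')^L}(t)+t\,\pi_{\A^{L\cap H}}(t).
\]
In this second case, every hyperplane of $\A'$ that contains $L\cap H$ also contains $L$. So $L$ is the intersection of these hyperplanes, and it is determined by the flat $L\cap H$ of $\A^H$. The codimension of $L\cap H$ in $H$ equals $\codim L$. The additional terms therefore sum to at most $t\,\Psi_{\A^H}$.
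\end{proof}

For the denominator we use the main theorem of Hinman~\cite{Hin}. It states that the face numbers of every $\rho$-dimensional convex polytope satisfy
\begin{equation}\label{eq:hinman}
 \frac{f_k}{f_0}\geq\frac12\left[\binom{\lceil\rho/2\rceil}{k}+\binom{\lfloor\rho/2\rfloor}{k}\right],\qquad0\leq k\leq\rho-1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:codim}]
By~\eqref{eq:jensen} and Markov's inequality, it is enough to prove the first bound for $V_{\A,j}$. Both $V_{\A,j}$ and $\delta(\A)$ lie in $[d-\rho,d]$. In particular $\kappa\leq\rho$, so the case $k=0$ follows from Theorem~\ref{thm:regions}. If $k>\rho/2$, then
\[
 \theta(V_{\A,j}-\delta(\A))\leq|\theta|\rho\leq\rho+\rho\theta^2/4\leq2k+\rho\theta^2/4 .
\]
Now let $1\leq k\leq\rho/2$. The zonotope generated by the normal vectors of $\A$ has dimension $\rho$, and its normal fan consists of the faces of $\A$. So it has $f_0=r(\A)$ and $f_k=r_j(\A)$. From~\eqref{eq:hinman}, the estimate $\binom nk\geq(n/k)^k$ for $n\geq k$, and the convexity of $x\mapsto x^k$, we get $r_j(\A)/r(\A)\geq(\rho/2k)^k$. Lemma~\ref{lem:upper} and $\binom\rho k\leq(e\rho/k)^k$ now give
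\[
 \Prob\{V_{\A,j}=i\}\leq\binom\rho k\frac{r(\A)}{r_j(\A)}\,\Prob\{V_\A=i\}\leq(2e)^k\,\Prob\{V_\A=i\}.
\]
Since $2e\leq e^2$, the claim follows from Theorem~\ref{thm:regions}.
\end{proof}

\section{Universality for faces}\label{sec:univ}

The law of $V_{\A,j}$ is a mixture of the laws of the variables $V_{\A^L}$, $L\in\mL_j(\A)$. These restrictions all come from one arrangement, and in the previous section this forced most of them to have similar statistical dimensions. With enough codimension no such constraint remains. The first result describes the possible mean intrinsic volumes.

\begin{theorem}\label{thm:simplex}
Fix $j\geq1$. As $\A$ ranges over all essential arrangements in spaces of dimension $d\geq j$, the closure of the set of polynomials
\[
 \frac1{r_j(\A)}\sum_{F\in\mR_j(\A)}\sum_{i=0}^jv_i(F)\,t^i
\]
is the simplex with vertices $\big(\frac{1+t}2\big)^i$, $1\leq i\leq j$.
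\end{theorem}

The second result is quantitative and needs only a linear number of dimensions.

\begin{theorem}\label{thm:laws}
Let $1\leq n\leq j$, and let $X$ be any random variable with values in $[0,1/2]$. In both statements below, the bound holds for $Y=V_{\A,j}$ and for $Y=\delta(F)$, where $F$ is a uniformly random $j$-face of $\A$.
\begin{enumerate}
\item[(a)] If $d\geq2j+5n$, there is an essential arrangement $\A$ in $\R^d$ with
\[ d_W\big(Y,\ \tfrac12(j-n)+nX\big)\leq2\sqrt j . \]
\item[(b)] If $d\geq j+6n$, there is an arrangement $\A$ of rank $d-j+n$ in $\R^d$ with
\[ d_W\big(Y,\ j-n+nX\big)\leq2\sqrt j . \]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:limits}
Consider a sequence of pairs $(d,j)$ with $j\to\infty$ and $d\geq7j$. The weak limits of the law of $\delta(F)/j$ along sequences of essential arrangements in $\R^d$ are exactly the probability measures on $[0,1/2]$. The same holds for $V_{\A,j}/j$.
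\end{corollary}

\begin{proof}
Every such measure occurs by Theorem~\ref{thm:laws}(a) with $n=j$. Conversely, by Theorem~\ref{thm:simplex} the law of $V_{\A,j}$ is a mixture of binomial laws with parameters $i\leq j$ and $1/2$. So $\E(V_{\A,j}-j/2)_+\leq\sqrt j/2$, and by~\eqref{eq:jensen} the same bound holds for $\delta(F)$.
\end{proof}

The proofs have two steps. We first lift an arrangement in a way that changes the relative weights of its flats while preserving their restrictions. We then design an arrangement in which only $n$ prescribed flats keep a substantial weight.

\subsection{Reweighting the flats}
Let $\B$ be an arrangement in a space $E$. Let $c_1,\dots,c_p$ be nonzero linear forms, not necessarily distinct, whose kernels belong to $\B$. Let $b_1,\dots,b_p$ be positive integers, called \emph{multiplicities}. The \emph{lift} of $\B$ is the arrangement in $E\times\R^p$ that consists of the hyperplanes
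\[
 H\times\R^p\quad(H\in\B),\qquad
 \{(\bm x,\bm z): z_i=a\,c_i(\bm x)\}\quad(1\leq i\leq p,\ a=1,\dots,b_i).
\]
In matroid terms, this is an iterated parallel connection with lines. The lift is essential if $\B$ is. For $L\in\mL(\B)$, let $b_i(L)$ be the number of distinct forms among the restrictions $a\,c_i|_L$. Thus $b_i(L)=1$ if $c_i$ vanishes on $L$, and $b_i(L)=b_i$ otherwise.

\begin{lemma}\label{lem:lift}
The flats of the lift $\A$ fall into classes indexed by the pairs $(L,J)$, where $L\in\mL(\B)$ and $J\subseteq\{1,\dots,p\}$. The class $(L,J)$ consists of $\prod_{i\notin J}b_i(L)$ flats of dimension $\dim L+|J|$, and each of these flats $M$ satisfies
\[
 \chi_{\A^M}(t)=\chi_{\B^L}(t)\prod_{i\in J}\big(t-b_i(L)\big).
\]
Consequently,
\begin{equation}\label{eq:liftfaces}
 \sum_jr_j(\A)s^j=\sum_{L\in\mL(\B)}r(\B^L)\,s^{\dim L}\prod_{i=1}^p\big(b_i(L)+(b_i(L)+1)s\big).
\end{equation}
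\end{lemma}

\begin{proof}
For $a\neq a'$, the equations $z_i=a\,c_i(\bm x)$ and $z_i=a'c_i(\bm x)$ together are equivalent to the first of them and $c_i(\bm x)=0$. Since $\ker c_i\in\B$, the flats of $\A$ are therefore the subspaces
\[
 M=\{(\bm x,\bm z):\bm x\in L,\ z_i=\varphi_i(\bm x)\text{ for } i\notin J\},
\]
where each $\varphi_i$ is one of the $b_i(L)$ forms $a\,c_i|_L$. Different data give different subspaces.

Identify $M$ with $L\times\R^J$. At a point $\bm x\in U(\B^L)$, the $b_i(L)$ forms $\varphi$ belonging to an index $i$ take distinct values. So the hyperplanes with index $i\notin J$ remove nothing further from $M$ over such a point, and
\[
 1_{U(\A^M)}(\bm x,\bm z)=1_{U(\B^L)}(\bm x)\prod_{i\in J}\Big(1-\sum_\varphi1_{\{z_i=\varphi(\bm x)\}}\Big).
\]
Expand both sides using~\eqref{eq:indicator}, and apply the linear functional that sends the indicator of a subspace $K$ to $t^{\dim K}$. This gives the formula for $\chi_{\A^M}$. Evaluating at $t=-1$ and summing the absolute values gives~\eqref{eq:liftfaces}.
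\end{proof}

\subsection{An arrangement with \texorpdfstring{$n$}{n} phases}
Fix integers $n\geq1$, $N\geq n$ and $q\geq0$, and put $j=n+q$. For $1\leq i\leq n$, let $\D_i$ be the product of the coordinate arrangement in $\R^{q+i-1}$ with $\G_{n-i+1,N}$. This is an arrangement in $\R^j$. Characteristic polynomials are multiplicative, so Example~\ref{ex:generic} gives
\begin{equation}\label{eq:phases}
 \E\big[t^{V_{\D_i}}\big]=\Big(\frac{1+t}2\Big)^{q+i}\E\big[t^{W_i}\big],\qquad
 \E W_i\leq\min\Big\{\sqrt{n/2},\ \frac n{N-n+2}\Big\},
\end{equation}
for some random variable $W_i$ with values in the nonnegative integers.

\begin{proposition}\label{prop:switch}
For every probability vector $(\alpha_1,\dots,\alpha_n)$ and every $\e>0$, there are an essential arrangement $\A$ in $\R^{6n+N+2q}$ and disjoint families $\mM_1,\dots,\mM_n\subseteq\mL_j(\A)$ such that $\chi_{\A^M}=\chi_{\D_i}$ for $M\in\mM_i$, and such that a uniformly random $j$-face $F$ satisfies
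\[
 \sum_{i=1}^n\big|\Prob\{\lin F\in\mM_i\}-\alpha_i\big|\leq\e .
\]
\end{proposition}

\begin{proof}
Use coordinates $x_l,w_l,y_l$ $(1\leq l\leq n)$ and $u_1,\dots,u_q$ on $\R^{3n+q}$. Let $(\gamma_{al})$ be an $N\times n$ matrix all of whose minors are nonzero, such as the Cauchy matrix $\gamma_{al}=1/(a+l)$. Call the following $g=2n+N+q$ linear forms \emph{guards}:
\begin{enumerate}
\item[(i)] $x_l+w_l+y_l$ for $1\leq l\leq n$, and $u_1,\dots,u_q$;
\item[(ii)] $x_l+y_{l+1}$ for $1\leq l<n$;
\item[(iii)] $w_1+\dots+w_n$;
\item[(iv)] $\sum_l\gamma_{al}(w_l+y_l)$ for $1\leq a\leq N$.
\end{enumerate}
Let $\B$ consist of the coordinate hyperplanes and the kernels of the guards. Call a flat of $\B$ \emph{admissible} if no guard vanishes identically on it.

We claim that the admissible flats of dimension at most $j$ are the coordinate subspaces $L_1,\dots,L_n$, where $L_i$ has the free coordinates
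\[
 x_1,\dots,x_{i-1},\ w_i,\ y_{i+1},\dots,y_n,\ u_1,\dots,u_q .
\]
An admissible flat is an intersection of coordinate hyperplanes only. Its set $S$ of free coordinates meets the support of every guard. The $j$ guards in (i) have disjoint supports. So if $|S|\leq j$, then $S$ consists of $u_1,\dots,u_q$ and exactly one element of each triple $\{x_l,w_l,y_l\}$. By (iii) there is a first index $i$ with $x_i\notin S$. Repeated use of (ii) gives $y_l\in S$ for all $l>i$, and then (iii) forces $w_i\in S$. So the flat is $L_i$.

Conversely, each guard in (i)--(iii) restricts on $L_i$ to a single coordinate. The guards in (iv) restrict to the nonzero forms $\gamma_{ai}w_i+\sum_{l>i}\gamma_{al}y_l$. This proves the claim. By the choice of $(\gamma_{al})$, these $N$ forms and the coordinates $w_i,y_{i+1},\dots,y_n$ are in general position. Hence $\chi_{\B^{L_i}}=\chi_{\D_i}$.

Lift $\B$ using each guard with multiplicity $\beta$, and using in addition the forms $w_1,\dots,w_n$ with multiplicities $\beta_1,\dots,\beta_n$. The lift $\A$ is essential and has dimension $3n+q+g+n=6n+N+2q$. Let $\mM_i$ be the class $(L_i,\emptyset)$ of Lemma~\ref{lem:lift}. Among $w_1,\dots,w_n$, only $w_i$ is nonzero on $L_i$. So the flats in $\mM_i$ carry exactly $\beta^g\beta_i\,r(\D_i)$ faces of dimension $j$.

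Every other $j$-dimensional flat of $\A$ lies in a class $(L,J)$ with $L$ not admissible. For fixed $\beta_1,\dots,\beta_n$, such flats carry $O(\beta^{g-1})$ faces in total, by Lemma~\ref{lem:lift}. Therefore
\[
 \lim_{\beta\to\infty}\Prob\{\lin F\in\mM_i\}=\frac{\beta_i\,r(\D_i)}{\sum_l\beta_l\,r(\D_l)} .
\]
These vectors are dense among probability vectors as $\beta_1,\dots,\beta_n$ range over the positive integers. Choose the $\beta_i$ first, and then take $\beta$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
By~\eqref{eq:KS}, the polynomial in the statement equals
\[
 \E\big[t^{V_{\A,j}}\big]=\sum_{M\in\mL_j(\A)}\Prob\{\lin F=M\}\,\E\big[t^{V_{\A^M}}\big].
\]
Each $\A^M$ is essential of rank $j$, so Lemma~\ref{lem:hvector} places this polynomial in the simplex. For the converse, apply Proposition~\ref{prop:switch} with $n=j$ and $q=0$. Let $\e\to0$ and $N\to\infty$. By~\eqref{eq:phases} we have $\Prob\{W_i=0\}\to1$, so the polynomials converge to $\sum_i\alpha_i((1+t)/2)^i$.
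\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}]
(a) Put $q=j-n$ and $N=d-2j-4n$, so that $N\geq n$ and $6n+N+2q=d$. The random variable $I=\max\{1,\lceil2nX\rceil\}$ takes values in $\{1,\dots,n\}$ and satisfies $|I/2-nX|\leq1/2$. Apply Proposition~\ref{prop:switch} to the law of $I$, with $\e=1/(20j)$. We can couple $X$ and the flat $M=\lin F$ so that $M\in\mM_I$ with probability at least $1-\e$. Given $X$ and $M$, let $F$ be a uniformly random region of $\A^M$.

On the event $M\in\mM_I$ we have $\delta(\A^M)=\delta(\D_I)$, which by~\eqref{eq:phases} is within $\sqrt{n/2}$ of $(q+I)/2$. Theorem~\ref{thm:regions} applies to $\A^M$ with the inner product that $M$ inherits from $\R^d$. It shows that the conditional mean of $|Y-\delta(\A^M)|$ is at most $\sqrt{j/2}$. On the complementary event we use only that $Y$ and $q/2+nX$ both lie in $[0,j]$. Altogether,
\[
 \E\big|Y-\tfrac q2-nX\big|\leq\tfrac12+\sqrt{n/2}+\sqrt{j/2}+\e j\leq2\sqrt j .
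\]

(b) Since $d-j+n\geq7n$, we may apply (a) to the $n$-faces in dimension $d-j+n$. Take the product of every hyperplane with $\R^{j-n}$. The $j$-faces of the resulting arrangement are the cones $F\times\R^{j-n}$, so both choices of $Y$ increase by $j-n$.
\end{proof}

\section{The dichotomy for phase transitions}\label{sec:dich}

Fix a sequence of pairs $(d,j)$ with $j\leq d$ and $j\to\infty$. We say that a corresponding sequence of arrangements $\A$ in $\R^d$ has a \emph{sharp transition at level $j$} if there are numbers $m_0$, one for each arrangement, with the following property. For every $\e>0$, the curve $\Phi_{\A,j}(m)$ tends to $1$ uniformly for $m\leq m_0-\e j$, and to $0$ uniformly for $m\geq m_0+\e j$.

\begin{theorem}\label{thm:dichotomy}
Every sequence of arrangements having $j$-faces has a sharp transition at level $j$ if and only if $j/d\to1$. In that case one may take
\[
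 m_0=\delta(\A)=-\chi_\A'(-1)/\chi_\A(-1).
\]
If $\liminf j/d<1/2$, then there is even a sequence of essential arrangements without a sharp transition at level $j$.
\end{theorem}

\begin{proof}
Suppose that $j/d\to1$. Theorem~\ref{thm:codim} gives
\[
 \Prob\{|V_{\A,j}-\delta(\A)|\geq\e j\}\leq2\exp\big(2(d-j)-\e^2j^2/d\big)\to0,
\]
and this bound is trivially true for the empty arrangement. The claim follows from~\eqref{eq:sandwich}.

Otherwise, pass to a subsequence on which $j/d$ is bounded away from $1$. Then $n=\min\{j,\lfloor(d-j)/6\rfloor\}$ is eventually at least $cj$ for some $c>0$. Apply Theorem~\ref{thm:laws}(b) with $X$ uniform on $\{0,1/2\}$. The variable $(V_{\A,j}-(j-n))/n$ converges in law to $X$. By~\eqref{eq:sandwich},
\[
 \Phi_{\A,j}(m)\to\tfrac12\qquad\text{uniformly for}\quad n/8\leq m-(j-n)\leq3n/8 .
\]
This interval has length at least $cj/4$, so the transition is not sharp. If $\liminf j/d<1/2$, argue in the same way with Theorem~\ref{thm:laws}(a) and $n=\min\{j,\lfloor(d-2j)/5\rfloor\}$. Outside the subsequence we may take the coordinate arrangements.
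\end{proof}

\begin{remark}
Two questions are not settled here. The first is whether essential arrangements always have a sharp transition when $j/d$ tends to a given constant in $[1/2,1)$. The second concerns the exact width of the transition when $k=d-j$ satisfies $1\ll k\ll d$. Theorem~\ref{thm:codim} bounds it by $O(\sqrt{kd})$, while Theorem~\ref{thm:laws}(b) and the coordinate arrangement only give examples of order $k+\sqrt d$.
\end{remark}

\subsection{Applications}

\subsubsection{Cover's threshold without general position}
A labelling of nonzero points $\bm x_1,\dots,\bm x_n\in\R^d$ by signs is \emph{separable} if it is the sign pattern of a linear form. The separable labellings correspond to the regions of $\A=\{\bm x_1^\perp,\dots,\bm x_n^\perp\}$. For linearly independent points, Cover's theorem~\cite{Cov} says that about $n/2$ generic linear features are needed to keep most labellings separable. Every point configuration has a threshold of this kind.

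\begin{corollary}
Let $\kappa=d-\delta(\A)$, let $\lambda\geq0$, and let $\bm G$ be an $\ell\times d$ standard Gaussian matrix with $1\leq\ell\leq d$. Almost surely, the proportion of separable labellings that remain separable for $\bm G\bm x_1,\dots,\bm G\bm x_n$ is at least $1-e^{-\lambda^2/\kappa}$ if $\ell\geq\kappa+\lambda$, and at most $e^{-\lambda^2/\kappa}$ if $\ell\leq\kappa-\lambda$.
\end{corollary}

\begin{proof}
A labelling remains separable exactly when the row space of $\bm G$ meets the interior of its region. So the proportion is almost surely $\Phi_{\A,d}(d-\ell)$. Now use~\eqref{eq:sandwich} and Theorem~\ref{thm:regions}.
\end{proof}

\subsubsection{Unimodality and log-concavity}
The sequence $|a_{j0}|,\dots,|a_{jj}|$ is log-concave when $j=d$, by Huh's theorem~\cite{Huh}. Theorem~\ref{thm:simplex} shows how much of this survives at a fixed level $j$.

\begin{corollary}
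The sequence $|a_{j0}|,\dots,|a_{jj}|$ is log-concave for all arrangements in all dimensions if and only if $j\leq2$. It is unimodal for all of them if and only if $j\leq5$.
\end{corollary}

\begin{proof}
Dividing by the smallest flat shifts the sequence and does not increase $j$. So we may assume that $\A$ is essential and that $j\geq1$. The sequence then lists the coefficients of a nonnegative combination of the polynomials $(1+t)^i$, $1\leq i\leq j$. For $j\leq2$ this combination has only real roots, which gives log-concavity. For $j\leq5$ its coefficients satisfy $c_0\leq c_1$ and $c_2\geq c_3\geq c_4\geq c_5$, which gives unimodality.

On the other hand, $7(1+t)+(1+t)^3$ has coefficients $8,10,3,1$, and $10(1+t)+(1+t)^6$ has coefficients $11,16,15,20,15,6,1$. The first sequence violates log-concavity and the second violates unimodality. Both violations persist under small perturbations, so Theorem~\ref{thm:simplex} provides counterexamples for all $j\geq3$ and all $j\geq6$, respectively.
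\end{proof}

\subsubsection{Approximate counting}
The number of regions of a rational arrangement has a fully polynomial randomized approximation scheme~\cite{NBC}. The lift shows that faces behave differently here as well.

\begin{corollary}
For every $\e\in(0,1)$, it is NP-hard to approximate $r_j(\A)$ within a factor $2^{d^{1-\e}}$, when the input consists of $j$ and integer normal vectors of an arrangement $\A$ in $\R^d$.
\end{corollary}

\begin{proof}
We reduce from the vertex cover problem. Take a graph with $n$ vertices and $m\geq1$ edges, and let $j\leq n$. Let $\B$ consist of the coordinate hyperplanes of $\R^n$ and the kernels of the forms $x_a+x_b$, one for each edge $ab$. Lift $\B$ using every edge form $K$ times, each time with multiplicity $2$. The dimension of the lift $\A$ is $d=n+Km$.

If there is a vertex cover of size $j$, then its coordinate subspace contributes at least $2^{Km}$ to $r_j(\A)$ in~\eqref{eq:liftfaces}. If there is none, then on every flat of $\B$ of dimension at most $j$ some edge form vanishes. Each factor in~\eqref{eq:liftfaces} is coefficientwise at most $b_i(L)(1+2s)$, and $\B$ has at most $3^{n+m}$ faces. So in this case
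\[
 r_j(\A)\leq3^{n+m}(2Km)^n\,2^{K(m-1)} .
\]
Take $K=(n+m)^c$, where $c\geq2$ is a fixed integer with $(c+1)(1-\e)<c$. The ratio of the two bounds is $2^{K(1-o(1))}$, while $d^{1-\e}=o(K)$. An approximation within the stated factor therefore distinguishes the two cases for all large graphs.
\end{proof}

\end{document}
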